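# Epitomizers, non-union theorems and universal learners

Claude

*Autonomous unpublished manuscript*

Some theories of inductive inference have a *universal learner*. Others, beginning with Gold's, have a *non-union theorem*: two learnable sets can have an unlearnable union. This study shows that, for a wide class of criteria for learning computable functions, there is no third possibility. Suppose that a criterion learns at least one function, is robust and has an epitomizer in the sense of Case & Kötzing (for element-wise, for local or for effective operators). Then either one learner learns all computable functions, or the criterion is not closed under unions. More follows if the criterion is also closed under tagged sums of two sets. Each additional team member increases learning power until all computable functions are learned. Each additional restart increases it until the power of unboundedly many restarts is reached. A single invariant, the *Helly number* of the criterion, determines exactly which effective voting rules with finite quorums, over finitely or infinitely many learners, can be simulated by one learner. The proofs never inspect the condition for success. Every stopping point of the team hierarchy and every Helly number is shown to occur, and the hypothesis that an epitomizer exists cannot be dropped.

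**Keywords: computability-theoretic learning; epitomizers; non-union theorem; team learning; universal learners; self-reference**

## 1. Introduction

A learner is shown the values of a computable function one after another and responds with programs. On $1,2,4,8,\ldots$ it might propose first the constant 1, then the successor function, and then the powers of two. Under Gold's criterion [1], called *Ex-learning*, it succeeds iff it settles on a correct program. Many other criteria have since been studied, and two contrasting kinds of result recur.

The first kind says that learners cannot be merged. Bārzdiņš [2] and Blum & Blum [3] proved that Ex-learning is not closed under unions. The standard witnesses are the set $\mathcal S_{\rm FinSup}$ of functions of finite support and the set $\mathcal S_{\rm SD}$ of computable functions $g$ such that $g(0)$ is a program for $g$. Smith [4] showed that teams of $n+1$ learners are stronger than teams of $n$. Pitt [5] found the corresponding hierarchy of success probabilities, and Case & Smith [6] gave a hierarchy of mind changes. These separations rest on arguments tailored to the criterion at hand.

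The second kind says that *all* learners can be merged into one. Solomonoff's predictor [7] is of this kind. So is Harrington's learner, which infers every computable function if each conjecture may make finitely many errors and the conjectures may keep changing [6].

This contrast raises two questions.

(a) Is the impossibility of merging *two* learners the only thing that can prevent a universal learner from existing?

(b) Are the hierarchies just mentioned peculiar to the criteria for which they were proved?

Without some hypothesis, the answer to (a) is negative: any two confident learners can be merged, and none is universal (§6). A suitable hypothesis comes from Case & Kötzing [8]. They call a criterion *robust* if its learnable sets are closed under invertible recoding. They call a learnable set an *epitomizer* if it separates the criterion from every robust criterion that is not at least as powerful, and they show that self-learning sets provide epitomizers in great generality. Their guarantee is conditional: an epitomizer witnesses a separation *if there is one*.

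We show that the existence of an epitomizer also *produces* separations. Let $I$ be a robust criterion that learns at least one function and has an epitomizer, both notions being taken with respect to one of the three main sets of operators of [8].

— Either some $I$-learner learns all computable functions, or two $I$-learnable sets have an unlearnable union (theorem 4.2).

Suppose further that two learnable sets can be learned together when the data are tagged with the set they come from. Then the following hold.

— There is an explicit sequence of epitomizers whose first $n$ members need a team of exactly $n$ learners, unless a smaller team learns all computable functions (theorem 4.3).

— Allowing $n+1$ restarts is better than allowing $n$, unless $n$ restarts are as good as arbitrarily many (theorem 4.7).

— There is a number $k\in\{1,2,\ldots,\infty\}$ such that an effective voting rule with finite quorums can be simulated by one learner iff any $k$ of its quorums have a common member (theorem 5.2). The electorate may be infinite.

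These hypotheses hold whenever the learners are unrestricted Gold-style, iterative or transductive learners, and success depends only on which conjectures coincide and on where they agree with the target (proposition 3.4). The dependence may be arbitrary; it need not even be definable. For such criteria with Gold-style learners we also obtain a probability hierarchy at least as fine as Pitt's, up to the point at which everything becomes learnable (corollary 4.5). The theorems do not decide on which side of each alternative a given criterion lies. They reduce the separations to that question, and §6 shows that the alternative in the team hierarchy is unavoidable.

The method has two steps. First, an epitomizer turns a closure property into an *algorithm* on learners. Secondly, the operator recursion theorem applies that algorithm along an infinite regress, in which learner $s$ is built from learner $s+1$. The regress has no last term, but each individual success travels only finitely far along it.

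The first step develops the self-learning idea of [8]. The second has precedents in Weihrauch complexity, namely the squashing theorem of Dorais *et al.* [9] and, most closely, Westrick's theorem [10] that closure under two uses of a problem gives closure under unboundedly many. Within learning theory, Jain *et al.* [11] studied effective ways of enlarging Ex-learnable sets. Smotrovs [12] and Apsītis *et al.* [13] introduced and computed degrees of closedness for particular criteria and related them to finite teams. Our Helly number is their invariant, shifted by one, and the finite part of theorem 5.2 is the argument of Baker & Pixley [14]. What is new there is the passage to infinite electorates.

Section 2 contains preliminaries. In §3 we characterize the criteria to which the method applies. Section 4 proves the non-union and hierarchy theorems, and §5 classifies voting rules. Section 6 gives specific criteria that mark the limits of these results.

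## 2. Mathematical preliminaries

### (*a*) *Notation and definitions*

Our reference for computability theory is Rogers [15]. We write $\mathcal P$ and $\mathcal R$ for the sets of partial computable and total computable functions on $\mathbb N$. We fix an acceptable programming system $\varphi$ and a computable pairing bijection $\langle\cdot,\cdot\rangle$ with inverses $\pi_1,\pi_2$. Tuples and finite sets are tacitly coded by numbers. The sequence $g(0),\ldots,g(x-1)$ is written $g[x]$, and 'c.e.' stands for computably enumerable.

By s-m-n, there is a computable map $(e,i)\mapsto(e)_i$ with
$$\varphi_{(e)_i}=\lambda x.\varphi_e(i,x).$$
Conversely, from programs $a_0,\ldots,a_n$ one can compute an $e$ with $\varphi_{(e)_i}=\varphi_{a_i}$ for all $i\le n$. We call this *packing*.

We use Case's operator recursion theorem (ORT) [16]: for every effective operator $\Omega$, there is a one-to-one $w\in\mathcal R$ such that $\varphi_{w(s)}(x)=\Omega(w)(s,x)$ for all $s,x$.

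### (*b*) *Learning in the limit*

Following [8], a *learning criterion* $I=(\mathcal C,\beta,\delta)$ consists of a set $\mathcal C\subseteq\mathcal P$ of admissible learners, a map $\beta$ that produces a sequence $p$ of conjectures from a learner $h$ and a target $g\in\mathcal R$, and a set $\delta$ of successful pairs $(p,g)$. Three standard choices of $\beta$ are
$$\mathbf G:\ p(i)=h(g[i]),\qquad \mathbf{It}:\ p(i+1)=h(i,g(i),p(i)),\qquad \mathbf{Td}:\ p(i+1)=h(i,g(i)).$$
In the last two, $p(0)$ is the empty conjecture '?'. We write $I(h)$ for the set of targets on which $h$ succeeds, and $\mathfrak S(I)$ for the collection of all subsets of the sets $I(h)$ with $h\in\mathcal C$. Throughout, criteria are assumed to learn at least one function.

A *family* is a collection $\mathfrak S$ of subsets of $\mathcal R$ that is closed under subsets and has a non-empty member. It *has a universal learner* iff $\bigcup\mathfrak S\in\mathfrak S$. For $1\le m\le n$, the *team family* $[m,n]\mathfrak S$ consists of those $\mathcal S$ for which there are $\mathcal T_0,\ldots,\mathcal T_{n-1}\in\mathfrak S$ such that every $g\in\mathcal S$ lies in $\mathcal T_i$ for at least $m$ values of $i$. We abbreviate $[1,n]\mathfrak S$ to $[n]\mathfrak S$.

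The letter $\mathfrak C$ always denotes one of three sets of operators. Only total inputs with total outputs will matter, so we may describe and number these operators as follows.

— $\mathfrak C_{\rm ew}$ (*element-wise*): $\Theta_a(g)(x)=\varphi_a(g(x),x)$.

— $\mathfrak C_{\rm loc}$ (*local*): $\Theta_a(g)(x)=\varphi_a(g[x+1])$.

— $\mathfrak C_{\rm eff}$ (*effective*): $\Theta_a(g)(x)$ is computed by the $a$th oracle machine with oracle $g$.

We write $\mathcal S\le^{\mathfrak C}\mathcal T$ iff there are $\Theta,\hat\Theta\in\mathfrak C$ with $\Theta(\mathcal S)\subseteq\mathcal T$ and $\hat\Theta(\Theta(g))=g$ for all $g\in\mathcal S$. A family is *$\mathfrak C$-robust* iff it is closed downwards under $\le^{\mathfrak C}$. A member is *$\mathfrak C$-complete* iff every member reduces to it. Properties of $\mathfrak S(I)$ are also attributed to $I$.

Constant operators reduce any singleton to any non-empty set. Hence
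$$\textstyle\bigcup\mathfrak S=\mathcal R\quad\text{for every $\mathfrak C$-robust family }\mathfrak S.\tag{2.1}$$

A set $\mathcal E\in\mathfrak S(I)$ is a *$\mathfrak C$-epitomizer* of $I$ iff every $\mathfrak C$-robust criterion that learns $\mathcal E$ learns all members of $\mathfrak S(I)$.

**Theorem 2.1 ([8, theorem 3.7]).** *The $\mathfrak C$-epitomizers of a $\mathfrak C$-robust criterion are exactly its $\mathfrak C$-complete sets.*

## 3. Concept definitions

This section isolates the structure that an epitomizer provides: a numbering of learners in which self-reference is available and non-uniform inclusions become uniform.

**Definition 3.1.** For $t\in\mathbb N$ and $g\in\mathcal R$, let $t*g=\lambda x.\langle t,g(x)\rangle$. We call $t$ the *tag*. The *sum* of sets $\mathcal S_0,\mathcal S_1,\ldots\subseteq\mathcal R$ is
$$\bigoplus\nolimits_t\mathcal S_t=\{t*g\mid t\in\mathbb N,\ g\in\mathcal S_t\}.$$
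The *binary sum* $\mathcal S_0\oplus\mathcal S_1$ is the case in which all further summands are empty. The $t$th *slice* of a set $\mathcal T$ is $\{g\mid t*g\in\mathcal T\}$.

**Definition 3.2.** A sequence $(L_e)_{e\in\mathbb N}$ of subsets of $\mathcal R$ *presents* a family $\mathfrak S$ iff the following hold.

(a) The members of $\mathfrak S$ are exactly the subsets of the sets $L_e$.

(b) If $\varphi_e=\varphi_{e'}$, then $L_e=L_{e'}$.

(c) For every sequence $(\mathcal S_t)$, we have $\bigoplus_t\mathcal S_t\in\mathfrak S$ iff there is $r\in\mathcal R$ with $\mathcal S_t\subseteq L_{r(t)}$ for all $t$.

A family with such a sequence is *presentable*.

One should think of $L_e$ as the set learned by learner $e$. Condition (c) says that a sum is learnable iff its summands are uniformly learnable. In particular, the slices of any learnable set are uniformly learnable.

Every presentable family has the form $\mathfrak S(I)$: take $\mathcal C=\mathcal P$ and $\beta=\mathbf G$, and accept $(p,g)$ iff $p(0)$ is a number with $g\in L_{p(0)}$.

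**Theorem 3.3.** *A $\mathfrak C$-robust family is presentable iff it has a $\mathfrak C$-complete set and is closed under binary sums.*

*Proof.* '$\Rightarrow$': By (c), the family contains $\bigoplus_tL_t$ and is closed under binary sums. Each $L_t$ reduces to $\bigoplus_tL_t$ by $g\mapsto t*g$.

'$\Leftarrow$': A tag can be read from any single value. When an operator below computes its value at $x$, it reads all tags at $x$. With this convention, each construction stays within $\mathfrak C$, for all three choices of $\mathfrak C$.

Let $\mathcal E$ be complete, and let $\Gamma,\hat\Gamma$ witness $\mathcal E\oplus\mathcal E\le^{\mathfrak C}\mathcal E$. For $i\in\{0,1\}$, put $\Gamma_i(g)=\Gamma(i*g)$. Both operators map $\mathcal E$ into $\mathcal E$. Hence
$$t*g\mapsto\Gamma_1^{\,t}(\Gamma_0(g))$$
maps $\bigoplus_t\mathcal E$ into $\mathcal E$. To invert it, repeatedly apply $\hat\Gamma$ and remove the tag, until a tag 0 has been removed. The number of tags 1 removed is $t$, and the remaining function is $g$. Thus
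$$\bigoplus\nolimits_t\mathcal E\le^{\mathfrak C}\mathcal E.\tag{3.1}$$

We now use reductions to $\mathcal E$ as learners. If $\varphi_e(0)$ is undefined, let $L_e=\emptyset$. If $\varphi_e(0)=\langle a,b\rangle$, let
$$L_e=\{g\in\mathcal R\mid\Theta_a(g)\in\mathcal E\text{ and }\Theta_b(\Theta_a(g))=g\}.$$
Condition (a) follows from completeness and robustness, and (b) is immediate.

Regarding (c): Suppose that $\mathcal S_t\subseteq L_{r(t)}$ for all $t$. Write $\varphi_{r(t)}(0)=\langle a_t,b_t\rangle$ when this is defined; otherwise $\mathcal S_t$ is empty. The operators $t*g\mapsto t*\Theta_{a_t}(g)$ and $t*f\mapsto t*\Theta_{b_t}(f)$ reduce $\bigoplus_t\mathcal S_t$ to $\bigoplus_t\mathcal E$. By (3.1), the sum belongs to the family.

Conversely, let $\Theta,\hat\Theta$ reduce $\bigoplus_t\mathcal S_t$ to $\mathcal E$. Then $g\mapsto\Theta(t*g)$ and $f\mapsto\pi_2\circ\hat\Theta(f)$ reduce $\mathcal S_t$ to $\mathcal E$, and their numbers are computable from $t$. ∎

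The set $\bigoplus_tL_t$ is self-learning, since each datum names a learner for the untagged target. So, given closure under binary sums, every epitomizer of a robust criterion is equivalent to a self-learning set, whatever restrictions the criterion originally placed on its learners.

The next proposition supplies examples. The *pattern* of a pair $(p,g)$ records, for $i,j\ge1$ and all $x$, whether $p(i)$ is undefined, whether $p(i)={?}$, whether $p(i)=p(j)$, and whether $\varphi_{p(i)}(x)=g(x)$. A *pattern criterion* is a criterion $(\mathcal P,\beta,\delta)$ with $\beta\in\{\mathbf G,\mathbf{It},\mathbf{Td}\}$ in which membership in $\delta$ depends only on the pattern. With the initial conjecture taken to be '?', this includes explanatory, finite, behaviourally correct, postdictively complete and conservative learning. It also includes bounds on anomalies and mind changes, frequency learning, and all combinations of these.

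**Proposition 3.4.** *Every pattern criterion $I$ is $\mathfrak C_{\rm ew}$-robust and is presented by $L_e=I(\varphi_e)$.*

*Proof.* Let element-wise operators $\Theta,\hat\Theta$ be given by $f,\hat f\in\mathcal P$. By s-m-n and padding, there is a one-to-one computable $d$ such that program $d(q)$ behaves as follows on input $x$. It computes $y=\varphi_q(x)$ and $z=\hat f(y,x)$. It outputs $z$ if $f(z,x)=y$, and diverges otherwise. Whenever $\Theta(g)$ is total and $\hat\Theta(\Theta(g))=g$, we have
$$\varphi_{d(q)}(x)=g(x)\iff\varphi_q(x)=\Theta(g)(x).$$

Given $h$, let $h'$ recode its data by $f$, run $h$, and apply $d$ to the conjecture, leaving '?' unchanged. An iterative $h'$ recovers the previous conjecture of $h$ by inverting $d$. The pattern of $h'$ on $g$ is that of $h$ on $\Theta(g)$. This proves robustness.

Conditions (a) and (b) are clear. The construction of $h'$ is uniform in $h,f,\hat f$. Applying it to the operators $g\mapsto t*g$ shows that the slices of a learnable set are uniformly learnable. Conversely, let $\mathcal S_t\subseteq L_{r(t)}$ for all $t$. A learner for the sum reads $t$ from its current datum and runs the learner obtained from $\varphi_{r(t)}$ and the operator $t*g\mapsto g$. ∎

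We end with two lemmas. In both, $(L_e)$ presents $\mathfrak S$.

**Lemma 3.5.** *The family $[m,n]\mathfrak S$ is presented by*
$$K_e=\{g\mid g\in L_{(e)_i}\text{ for at least $m$ values }i<n\}.$$

*Proof.* Condition (b) is inherited, and (a) follows by packing. If $\mathcal S_t\subseteq K_{r(t)}$ for all $t$, then the $n$ sets $\bigoplus_tL_{(r(t))_i}$ belong to $\mathfrak S$ and cover each member of $\bigoplus_t\mathcal S_t$ at least $m$ times. Conversely, let $\mathcal T_0,\ldots,\mathcal T_{n-1}\in\mathfrak S$ form such a cover. Choose $r_i\in\mathcal R$ such that $L_{r_i(t)}$ contains the $t$th slice of $\mathcal T_i$, and pack $r_0(t),\ldots,r_{n-1}(t)$. ∎

**Lemma 3.6 (Regress).** *For every $r\in\mathcal R$, there is $w\in\mathcal R$ such that, for all $s$,*
$$L_{w(s)}=L_{r(s,\,w(s+1))}.$$

*Proof.* ORT gives $w$ with $\varphi_{w(s)}=\varphi_{r(s,w(s+1))}$. Apply definition 3.2(b). ∎

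## 4. Unions and hierarchies

The first theorem says that a presentable family which can absorb one more learner can absorb all of them at once.

**Theorem 4.1 (Absorption theorem).** *Let $(K_e)$ present a family $\mathfrak T$.*

(a) *Let $X_0,X_1,\ldots\subseteq\mathcal R$ and $r\in\mathcal R$ satisfy $X_s\cup K_b\subseteq K_{r(s,b)}$ for all $s,b$. Then $\bigcup_sX_s\in\mathfrak T$.*

(b) *Let $\mathfrak S$ be presentable, and suppose that $\mathcal S\cup\mathcal T\in\mathfrak T$ for all $\mathcal S\in\mathfrak S$ and $\mathcal T\in\mathfrak T$. Then $\bigcup\mathfrak S\in\mathfrak T$.*

*Proof.* Regarding (a): Lemma 3.6 gives $w$ with
$$K_{w(s)}\supseteq X_s\cup K_{w(s+1)}\quad\text{for all }s.$$
Therefore $X_s\subseteq K_{w(s)}\subseteq K_{w(s-1)}\subseteq\cdots\subseteq K_{w(0)}$ for every $s$.

Regarding (b): Let $(L_e)$ present $\mathfrak S$. We have $\bigoplus_tL_{\pi_1(t)}\in\mathfrak S$ and $\bigoplus_tK_{\pi_2(t)}\in\mathfrak T$, so their union is in $\mathfrak T$. Its slice at $\langle s,b\rangle$ is $L_s\cup K_b$. Definition 3.2(c) now provides $r$ as in (a), with $X_s=L_s$. ∎

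**Theorem 4.2 (General non-union theorem).** *Let $I$ be a $\mathfrak C$-robust criterion with a $\mathfrak C$-epitomizer. Then exactly one of the following holds.*

(a) *$\mathcal R$ is $I$-learnable.*

(b) *There are two $I$-learnable sets whose union is not $I$-learnable.*

*Proof.* Clearly (a) excludes (b). Suppose that (b) fails. By robustness, a learnable set stays learnable when a fixed tag is attached. Closure under unions therefore gives closure under binary sums. By theorems 2.1 and 3.3, $\mathfrak S(I)$ is presentable. Theorem 4.1(b), with $\mathfrak S=\mathfrak T=\mathfrak S(I)$, and (2.1) give (a). ∎

In particular, this applies to the criteria for which [8, theorem 6.6] constructs a self-learning epitomizer.

For a family $\mathfrak S$, let $\rho(\mathfrak S)$ be the least $n\ge1$ with $\bigcup\mathfrak S\in[n]\mathfrak S$, and let $\rho(\mathfrak S)=\infty$ if there is none. For a robust family, this is the number of learners needed for $\mathcal R$.

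**Theorem 4.3 (General team hierarchy).** *Let $(L_e)$ present $\mathfrak S$, and put $\mathcal U_i=\bigoplus_tL_{(t)_i}$. Each $\mathcal U_i$ belongs to $\mathfrak S$, and is $\mathfrak C$-complete. For $n\ge1$, the least $m\geq 1$ with*
$$\mathcal U_0\cup\cdots\cup\mathcal U_{n-1}\in[m]\mathfrak S$$
*is $\min(n,\rho(\mathfrak S))$. Consequently, $[n]\mathfrak S\ne[n+1]\mathfrak S$ iff $n<\rho(\mathfrak S)$.*

*Proof.* Definition 3.2(c) gives $\mathcal U_i\in\mathfrak S$. Every $L_e$ is a slice of $\mathcal U_i$, which gives completeness. The upper bound on $m$ is clear.

Suppose that the union lies in $[m]\mathfrak S$ for some $m<n$. Then so does $\mathcal U_0\cup\cdots\cup\mathcal U_m$. By lemma 3.5, the sets $K_b=\bigcup_{i<m}L_{(b)_i}$ present $[m]\mathfrak S$. Given $s$ and $b$, pack $(b)_0,\ldots,(b)_{m-1},s$ into $t$. The $t$th slice of $\mathcal U_0\cup\cdots\cup\mathcal U_m$ is then $K_b\cup L_s$. Hence there is $r\in\mathcal R$ with $L_s\cup K_b\subseteq K_{r(s,b)}$. Theorem 4.1(a) yields $\rho(\mathfrak S)\le m$.

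The last assertion follows, since all members of all team families are subsets of $\bigcup\mathfrak S$. ∎

One half of the classical example can be kept for all these criteria.

**Corollary 4.4.** *Let $I$ be $\mathfrak C$-robust and presentable, with $\mathcal R\notin\mathfrak S(I)$. Then $I$ has a $\mathfrak C$-epitomizer $\mathcal S$ such that $\mathcal S\cup\mathcal S_{\rm SD}$ is not $I$-learnable.*

*Proof.* Let $(L_e)$ present $\mathfrak S(I)$, and put $X_s=\{\varphi_s\}\cap\mathcal R$. By ORT, there is a one-to-one $\tau\in\mathcal R$ with
$$\varphi_{\tau(t,y)}=\lambda x.\tau(t,\varphi_{\pi_1(t)}(x)).$$
The operator $\Theta(t*g)=\lambda x.\tau(t,g(x))$ is element-wise and has an element-wise inverse. Thus $\mathcal S=\Theta(\bigoplus_tL_{\pi_2(t)})$ is learnable and complete. Moreover, $\Theta$ maps $\bigoplus_tX_{\pi_1(t)}$ into $\mathcal S_{\rm SD}$.

If $\mathcal S\cup\mathcal S_{\rm SD}$ were learnable, then so would be $\bigoplus_t(X_{\pi_1(t)}\cup L_{\pi_2(t)})$. Definition 3.2(c) and theorem 4.1(a) would then make $\bigcup_sX_s=\mathcal R$ learnable. ∎

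For a pattern criterion $I$ with $\beta=\mathbf G$ and a rational $p\in(0,1]$, let $I\langle p\rangle$ be the family of sets on each member of which one coin-tossing learner succeeds with probability at least $p$. Such a learner is a machine with a random binary oracle. If the event of success is not measurable, we use inner probability.

**Corollary 4.5.**

(a) *If $\mathfrak S$ is presentable, then either $\bigcup\mathfrak S\in[m,n]\mathfrak S$ or $[m,n]\mathfrak S\subsetneq[m,n+m]\mathfrak S$.*

(b) *For $I$ and $p$ as above, either $\mathcal R\in I\langle p\rangle$ or $I\langle p\rangle\subsetneq I\langle p/(1+p)\rangle$.*

*Proof.* Regarding (a): Adding $m$ copies of a learner to a team shows that the union of a member of $\mathfrak S$ and a member of $[m,n]\mathfrak S$ lies in $[m,n+m]\mathfrak S$. If the two team families are equal, apply lemma 3.5 and theorem 4.1(b).

Regarding (b): Let $K_e$ be the set of targets on which the oracle machine numbered $\varphi_e(0)$ succeeds with probability at least $p$, and let it be empty if $\varphi_e(0)$ is undefined. The simulations in proposition 3.4 preserve patterns for each fixed sequence of coins. Hence $(K_e)$ presents $I\langle p\rangle$.

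Put $q=p/(1+p)$. Given a deterministic learner and a learner with success probability $p$, follow the first with probability $q$ and otherwise follow the second, using independent coins. As $(1-p/(1+p))p=q$, the union of the two learned sets lies in $I\langle q\rangle$. If $I\langle q\rangle=I\langle p\rangle$, theorem 4.1(b) and (2.1) give $\mathcal R\in I\langle p\rangle$. ∎

The step in (b) raises $1/p$ by one. No smaller step works in general, since Ex-learning with probability $p$ equals Ex-learning by $\lfloor1/p\rfloor$ learners [5].

Next we consider learners that may abandon one attempt and start another.

**Definition 4.6.** A *question system* is a sequence $(P_q)$ of subsets of $\mathcal R$ with the following properties. The set $P_q$ depends only on $\varphi_q$, and some $P_q$ is empty. Further, for each $r\in\mathcal R$ there is a $q$, and for each $q$ there is an $r\in\mathcal R$, such that
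$$\forall t,g:\quad t*g\in P_q\iff g\in P_{r(t)}.\tag{4.1}$$
If $(L_e)$ presents $\mathfrak S$, let $\mathfrak S_0=\mathfrak S$ and
$$\mathfrak S_{n+1}=\{\mathcal S\mid\exists q:\ \mathcal S\setminus P_q\in\mathfrak S\text{ and }\mathcal S\cap P_q\in\mathfrak S_n\}.$$
Let $\mathfrak S_*$ consist of those $\mathcal S$ for which there are $q,a\in\mathcal R$ such that, for each $g\in\mathcal S$, there is a least $s$ with $g\notin P_{q(s)}$, and $g\in L_{a(s)}$ for this $s$.

The empty question shows that $\mathfrak S_0\subseteq\mathfrak S_1\subseteq\cdots\subseteq\mathfrak S_*$. The main example is the system of *restarts*,
$$P_q=\{g\mid\varphi_q(g[x])\text{ converges for some }x\ge1\}.$$
Starting from finite learning, restarts give Ex-learning with $n$ mind changes at level $n$, and full Ex-learning at level $*$. For an example with queries to a set $A$, let $P_q$ contain the $g$ on which oracle machine $\varphi_q(0)$ halts with an output in $A$.

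**Theorem 4.7.** *For every presentable family and every question system, $\mathfrak S_n=\mathfrak S_{n+1}$ implies $\mathfrak S_n=\mathfrak S_*$.*

*Proof.* We first show by induction that each $\mathfrak S_n$ is presentable. If $(K_e)$ presents $\mathfrak S_n$, put
$$K'_e=(L_{(e)_0}\setminus P_{(e)_1})\cup(K_{(e)_2}\cap P_{(e)_1}).$$
This sequence satisfies (a) and (b) for $\mathfrak S_{n+1}$.

Regarding (c), let $\mathcal S=\bigoplus_t\mathcal S_t$. If $\mathcal S_t\subseteq K'_{r(t)}$ for all $t$, use (4.1) to choose $P_q$ with slices $P_{(r(t))_1}$. Then $\mathcal S\setminus P_q\subseteq\bigoplus_tL_{(r(t))_0}$ and $\mathcal S\cap P_q\subseteq\bigoplus_tK_{(r(t))_2}$, so $\mathcal S\in\mathfrak S_{n+1}$. Conversely, let $q$ witness $\mathcal S\in\mathfrak S_{n+1}$. From $t$ we can compute an $L$-index covering the $t$th slice of $\mathcal S\setminus P_q$, a $P$-index for that of $P_q$, and a $K$-index covering that of $\mathcal S\cap P_q$. Packing these gives $r(t)$.

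Now suppose that $\mathfrak S_{n+1}=\mathfrak S_n$. Then $\bigoplus_tK'_t\in\mathfrak S_n$, so from $t$ we can compute a $K$-index covering $K'_t$. Let $q,a$ witness $\mathcal S\in\mathfrak S_*$. By packing and lemma 3.6, there is $w$ with
$$K_{w(s)}\supseteq(L_{a(s)}\setminus P_{q(s)})\cup(K_{w(s+1)}\cap P_{q(s)})\quad\text{for all }s.$$
Let $g\in\mathcal S$, and let $s$ be least with $g\notin P_{q(s)}$. The first term gives $g\in K_{w(s)}$. The second then gives, in turn, $g\in K_{w(s-1)},\ldots,K_{w(0)}$. Thus $\mathcal S\subseteq K_{w(0)}$. ∎

**Corollary 4.8.** *Let $\mathfrak S$ be presentable and $\mathfrak C_{\rm eff}$-robust. If some Ex-learnable set is missing from $\mathfrak S$, then the restart hierarchy over $\mathfrak S$ is strict at every level.*

*Proof.* Enumerate $\mathcal S_{\rm FinSup}$ effectively as $f_0,f_1,\ldots$. The set $\bigoplus_s\{f_s\}$ reduces to $\bigoplus_s\{f_0\}\in\mathfrak S$, so the $f_s$ are uniformly learnable. Abandoning attempt $s$ when the data contradict $f_s$ shows that $\mathcal S_{\rm FinSup}\in\mathfrak S_*$.

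Call the set of all finite-support extensions of a finite sequence a *cone*. A restart question either misses a given cone or contains a subcone of it. By induction on $n$, if $\mathfrak S_n$ contains a cone, then so does $\mathfrak S$. But $\mathcal S_{\rm FinSup}$ reduces to every cone by prefixing, and every Ex-learnable set $\mathfrak C_{\rm eff}$-reduces to $\mathcal S_{\rm FinSup}$ [8, theorem 6.1(a)]. Hence no $\mathfrak S_n$ contains $\mathcal S_{\rm FinSup}$, and theorem 4.7 applies. ∎

## 5. Voting

A union asks one learner to succeed wherever at least one of several does. More generally, we may ask it to succeed wherever some designated group succeeds unanimously. This section determines when that is possible.

**Definition 5.1.** An *effective voting rule* is a non-empty c.e. collection $\mathcal Q$ of non-empty finite subsets of $\mathbb N$, called *quorums*, such that it is decidable whether a given finite set meets every quorum. A family $\mathfrak S$ presented by $(L_e)$ *obeys* $\mathcal Q$ iff, for every $u\in\mathcal R$,
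$$\bigcup_{Q\in\mathcal Q}\ \bigcap_{i\in Q}L_{u(i)}\in\mathfrak S.\tag{5.1}$$
The *Helly number* of $\mathfrak S$ is the least $k\ge1$ with $[k,k+1]\mathfrak S=\mathfrak S$, and is $\infty$ if there is none.

By theorem 4.1, a presentable family has Helly number 1 iff it has a universal learner. Ex-learning has Helly number 2 [17].

**Theorem 5.2 (Voting theorem).** *Let $\mathfrak S$ be presentable with Helly number $k$, and let $\mathcal Q$ be an effective voting rule. Then $\mathfrak S$ obeys $\mathcal Q$ iff every non-empty finite collection of at most $k$ quorums has a common element.*

*Proof.* '$\Rightarrow$': Suppose that quorums $Q_0,\ldots,Q_j$, with $j<k$, have no common element. Then $j\ge1$. For each $i$, let $m(i)$ be the least $m\le j$ with $i\notin Q_m$. Given indices $e_0,\ldots,e_j$, put $u(i)=e_{m(i)}$.

Let $g$ lie in all of $L_{e_0},\ldots,L_{e_j}$ except possibly $L_{e_m}$. For $i\in Q_m$ we have $m(i)\ne m$, and so $g\in L_{u(i)}$. Thus $g$ belongs to the set in (5.1). It follows that $[j,j+1]\mathfrak S=\mathfrak S$, contrary to $j<k$.

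'$\Leftarrow$': Fix $u\in\mathcal R$. If $k=\infty$, then, as quorums are finite, some $i$ lies in all of them, and $L_{u(i)}$ contains the set in (5.1).

Let $k$ be finite. For each $t$, consider the functions lying in at least $k$ of $L_{(t)_0},\ldots,L_{(t)_k}$. By lemma 3.5, the sum of these sets belongs to $[k,k+1]\mathfrak S=\mathfrak S$. Hence there is $\nu\in\mathcal R$ such that
$$g\in L_{e_i}\text{ for at least $k$ values }i\le k\ \Longrightarrow\ g\in L_{\nu(e_0,\ldots,e_k)}.\tag{5.2}$$

Let $Q_0,Q_1,\ldots$ be a computable enumeration of $\mathcal Q$, with repetitions allowed. Stage $s$ of the regress will serve $Q_s$ and pass on the successes of later stages. For the second task it needs to consider only the finitely many ways in which a later quorum can meet $Q_s$. Accordingly, let
$$\mathcal A_s=\{A\subseteq Q_s\mid Q\cap Q_s\subseteq A\text{ for some }Q\in\mathcal Q\}.$$
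A subset $A$ of $Q_s$ lies in $\mathcal A_s$ iff $Q_s\setminus A$ fails to meet some quorum. So $\mathcal A_s$ is computable from $s$. Let $Z_s=\mathcal A_s\cup\{\star\}$, where $\star$ is a new symbol.

Given $s$ and $b$, define an index $e_Y$ for each non-empty $Y\subseteq Z_s$, by recursion on $|Y|$.

(i) If $|Y|\le k$ and $\star\notin Y$, let $e_Y=b$.

(ii) If $|Y|\le k$ and $\star\in Y$, let $e_Y=u(i)$, where $i$ is the least element of $Q_s$ that belongs to every $A\in Y\setminus\{\star\}$.

(iii) If $|Y|>k$, let $y_0,\ldots,y_k$ be its first $k+1$ elements in a fixed effective order, and let $e_Y=\nu(e_{Y\setminus\{y_0\}},\ldots,e_{Y\setminus\{y_k\}})$.

The element in (ii) exists. Indeed, choose a witnessing quorum for each of the at most $k-1$ sets $A$. These quorums and $Q_s$ have a common element, and it lies in each $A$.

Put $r(s,b)=e_{Z_s}$. This defines a total computable function.

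*Claim.* Let $y\in Z_s$. If $g\in L_{e_Y}$ for all $Y\ni y$ with $|Y|\le k$, then $g\in L_{r(s,b)}$.

To prove the claim, we show $g\in L_{e_Y}$ for all $Y\ni y$ by induction on $|Y|$. In case (iii), at least $k$ of the sets $Y\setminus\{y_i\}$ still contain $y$, so (5.2) applies.

By lemma 3.6, choose $w$ with $L_{w(s)}=L_{r(s,w(s+1))}$. Suppose that $g\in L_{u(i)}$ for all $i\in Q_n$. We show that $g\in L_{w(s)}$ for $s=n,n-1,\ldots,0$.

For $s=n$, apply the claim with $y=\star$. Every relevant $e_Y$ has the form $u(i)$ with $i\in Q_n$.

For $s<n$, assume $g\in L_{w(s+1)}$ and apply the claim with $y=Q_n\cap Q_s\in\mathcal A_s$. In case (i), $e_Y=w(s+1)$. In case (ii), $e_Y=u(i)$ with $i\in y\subseteq Q_n$. In both cases $g\in L_{e_Y}$, so $g\in L_{w(s)}$.

Therefore $L_{w(0)}$ contains the set in (5.1). ∎

**Corollary 5.3.** *Let $(L_e)$ present a family with finite Helly number $k$. Let $u\in\mathcal R$, and let $(\mu_i)$ be a computable sequence of non-negative rationals with sum $1$. Then*
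$$\Big\{g\ \Big|\ \sum_{i:\,g\in L_{u(i)}}\mu_i>1-\frac1k\Big\}$$
*belongs to the family. For $k\ge2$, the statement fails if '$>$' is replaced by '$\ge$'.*

*Proof.* Take as quorums the finite sets of weight greater than $1-1/k$. A finite set meets all of them iff its weight is at least $1/k$, so the rule is effective. The complements of any $k$ quorums have total weight less than 1, so these quorums have a common element. Apply theorem 5.2. For the last assertion, use $k$ equal weights and $[k-1,k]\mathfrak S\ne\mathfrak S$. ∎

Thus the threshold at which weighted mixtures of learners can be made deterministic, when there is one, is always among $0,\frac12,\frac23,\frac34,\ldots$. Threshold 0 is the behaviour familiar from Solomonoff's mixture, and threshold $\frac12$ is that of Ex-learning.

**Remark 5.4.** Theorem 5.2 fails if even one quorum is infinite. Let $f_1,f_2,\ldots$ enumerate $\mathcal S_{\rm FinSup}$ effectively. Let voter 0 Ex-learn $\mathcal S_{\rm FinSup}$, and let voter $i\ge1$ Ex-learn $\mathcal S_{\rm SD}\cup\{f_i\}$. The quorums $\{0,i\}$, for $i\ge1$, and $\{1,2,\ldots\}$ intersect pairwise. Yet the resulting set contains $\mathcal S_{\rm FinSup}\cup\mathcal S_{\rm SD}$, which is not Ex-learnable.

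## 6. Specific learning criteria

We show that all values of the two invariants occur, and then that an epitomizer is needed. Ex-learning has $\rho=\infty$ [4]. The family of all subsets of $\mathcal R$ has $\rho=1$ and Helly number 1.

**Theorem 6.1.** *For every finite $n\ge2$, there is a presentable $\mathfrak C_{\rm eff}$-robust criterion with $\rho=n$.*

*Proof.* We colour $\mathcal R$ with colours $0,\ldots,n-1$. Let $\mathcal Z_j$ be the set of functions of colour $j$, and put
$$\mathcal E=\bigoplus\nolimits_t\mathcal Z_{t\bmod n},\qquad\mathfrak S=\{\mathcal S\mid\mathcal S\le^{\mathfrak C_{\rm eff}}\mathcal E\}.$$
Renumbering the tags while preserving their residues gives $\mathcal E\oplus\mathcal E\le^{\mathfrak C_{\rm eff}}\mathcal E$. So $\mathfrak S$ is closed under binary sums, and is presentable by theorem 3.3. Each $\mathcal Z_j$ is in $\mathfrak S$, whence $\rho(\mathfrak S)\le n$.

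The colouring is built in stages, not necessarily effectively. Each stage colours finitely many functions and treats one of the countably many lists $(\Theta_i,\hat\Theta_i)_{i<n-1}$ of pairs of operators.

Let $F$ be the finite set coloured so far, and give $\mathcal R$ the topology of Baire space. Let $D_i$ be the set of $g\in\mathcal R$ for which $\Theta_i(g)$ is total and $\hat\Theta_i(\Theta_i(g))=g$. On $D_i$, the operator $\Theta_i$ is continuous and one-to-one. The set $\{t*f\mid t\in\mathbb N,\ f\in F\}$ is discrete, and hence so is its preimage in $D_i$. Since $\mathcal R$ has no isolated points, these finitely many preimages are nowhere dense. Choose $g\in\mathcal R$ outside all of them.

Consider those $i$ for which $g\in D_i$ and $\Theta_i(g)$ has the form $t_i*f_i$. The functions $f_i$ are still uncoloured. There are at most $n-1$ residues $t_i\bmod n$, so we can give all the $f_i$ one colour different from each of these residues. Then there is no $i$ with both $g\in D_i$ and $\Theta_i(g)\in\mathcal E$. End the stage by colouring the first uncoloured function in a fixed listing of $\mathcal R$.

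No $n-1$ members of $\mathfrak S$ can now cover $\mathcal R$. ∎

**Theorem 6.2.** *Every $k\in\{2,3,\ldots,\infty\}$ is the Helly number of a presentable $\mathfrak C_{\rm loc}$-robust criterion.*

*Proof.* For $x\ge1$, let $c(x)=k-1$ if $k$ is finite, and $c(x)=x$ otherwise. Call a set $W$ of finite sequences *narrow* iff every sequence of length $x\ge1$ has at most $c(x)$ one-step extensions in $W$. Let $\mathfrak S$ consist of those $\mathcal S$ for which some narrow c.e. set contains $g[x]$ for all $g\in\mathcal S$ and $x\ge2$. In other words, the learner lists at most $c(x)$ candidates for each next value.

A c.e. set can be made narrow by discarding each enumerated sequence that would violate the bound. Apply this to the c.e. set numbered $\varphi_e(0)$, or to the empty set if that value is undefined, and let $L_e$ be the set of targets covered. Sequences with different tags have no non-empty common prefix, so narrow sets can be summed and sliced uniformly. Hence $(L_e)$ presents $\mathfrak S$.

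Local operators act on finite sequences, preserving length. If $\Theta,\hat\Theta$ reduce $\mathcal S$ to a set covered by $W$, then $\mathcal S$ is covered by the c.e. set
$$\{\sigma\mid\Theta(\sigma)\in W\text{ and }\hat\Theta(\Theta(\sigma))=\sigma\}.$$
This set is narrow, because $\Theta$ sends distinct extensions of a sequence to distinct extensions of its image. Thus $\mathfrak S$ is $\mathfrak C_{\rm loc}$-robust.

Let $j=c(x)$, and take $j+1$ computable functions that differ pairwise at $x$ and agree elsewhere. Any $j$ of them form a learnable set, but all $j+1$ do not. Hence $[j,j+1]\mathfrak S\ne\mathfrak S$. Dropping a team member shows that $[i+1,i+2]\mathfrak S\subseteq[i,i+1]\mathfrak S$, so the Helly number exceeds every $c(x)$. This settles $k=\infty$.

For finite $k$, let $W_0,\ldots,W_k$ be narrow c.e. sets, and let $W$ contain the sequences lying in at least $k$ of them. Suppose that a non-empty sequence had $k$ one-step extensions in $W$. Each is missing from at most one $W_i$, so some $W_i$ would contain all $k$, which is impossible. Thus $W$ is narrow and c.e., and $[k,k+1]\mathfrak S=\mathfrak S$. ∎

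Finally, call a total Ex-learner *confident* iff its conjectures converge on every $g\in\mathcal R$, whether or not the limit is correct (cf. [18]). The next result shows that the epitomizer hypothesis of theorem 4.2 cannot be omitted. It also shows how that theorem proves the non-existence of epitomizers.

**Corollary 6.3.** *Confident Ex-learning is $\mathfrak C_{\rm eff}$-robust and closed under unions, and it does not learn $\mathcal R$. It has no $\mathfrak C$-epitomizer, for any of the three choices of $\mathfrak C$.*

*Proof.* Let $\Theta,\hat\Theta$ reduce $\mathcal S$ to a set learned by a confident $h$. On $g[x]$, compute the longest initial segment $\sigma$ of $\Theta(g)$ obtainable from $g[x]$ in $x$ steps. Output a canonical program for $\hat\Theta(\varphi_{h(\sigma)})$, or '?' if $h(\sigma)={?}$. If $\Theta(g)$ is total, these conjectures converge because $h$ is confident. Otherwise they converge because $\sigma$ stabilizes. On $\mathcal S$, the limit is correct. This proves robustness.

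Given two confident learners, take their conjectures on $g[x]$ and discard any that contradicts $g[x]$ within $x$ steps. Output a canonical program that runs the remaining conjectures in parallel and returns the first value found. This learner is confident. If one of the two limits is correct, then in the limit a correct program remains and no remaining program outputs a wrong value. So the union is learned.

The set $\mathcal R$ is not Ex-learnable [1]. Both alternatives of theorem 4.2 therefore fail, and no epitomizer exists. ∎
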